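\documentclass[aps,prl,onecolumn,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb}
\def\E{\mathbb{E}}
\def\mk{\mathcal{K}}
\def\mH{\mathcal{H}}
\def\mR{\mathcal{R}}
\def\mE{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_P}

\begin{document}

\title{A threshold of weak synaptic correlation for feature learning in wide tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak synaptic correlations lower the dimensionality of representations in random deep networks. We ask whether they also help a network to learn. We study fully connected tanh networks of fixed depth and width $N$. The hidden synapses start out Gaussian or binary, with a uniform correlation $q$ when they share a presynaptic neuron and $p$ when they share a postsynaptic one. Both correlations vanish polynomially in $N$. We determine the infinite-width limit of gradient flow, in the usual kernel scaling, whenever $Npq$ has a finite limit. If $Npq\to0$, the limit is that of independent synapses. Otherwise the two correlations combine into trainable scalar channels, although no layer is narrow. For $p=q$ the threshold is thus $N^{-1/2}$. We then prove that this threshold changes what can be learned. Take three hidden layers, a zero initial readout, inputs uniform on a sphere in $d$ dimensions, and a bounded centered target that depends on one projection of the input and is linearly correlated with it. With $p=q=r/\sqrt N$ for any $r>0$, polynomial width, and a suitable output scale independent of $N$, training all synapses at one rate reaches any prescribed test error from $O(d)$ examples. The last hidden layer then has bounded dimensionality. Below the threshold, at infinite width, no power of $d$ examples suffices for all accuracies, and the dimensionality is at least of order $d$.
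\end{abstract}

\maketitle

\textit{Introduction.}---
Synapses that share a neuron are seldom independent, and such convergent and divergent motifs shape collective neural activity~\cite{Zhao}. For deep networks, Zhou and Huang~\cite{ZH} extended a mean-field theory of dimension reduction~\cite{Huang} to synapses correlated across receptive fields (RFs). They found that correlation coefficients of order $N^{-1/2}$, where $N$ is the width, reduce the dimensionality of hidden representations by a constant factor. Their theory concerns untrained networks and omits correlations within an RF. The motivation behind it, however, came from learning: in a shallow unsupervised model, weak correlations reduce the number of examples needed to form a concept~\cite{Hou}. Whether they can do so in a deep network was left open.

The theory of wide networks suggests that they cannot. In the usual scaling, a wide network with independent synapses trains as a fixed kernel machine~\cite{Jacot}, and such a machine needs more than $d^k$ examples to learn beyond degree $k$ in $d$ dimensions~\cite{GMMM}. The Gaussian-process limit at initialization is also known to survive several kinds of weight dependence~\cite{NNT}. Feature learning is normally restored by a width-dependent change of scale~\cite{COB,YH}, or by building a narrow layer into the architecture~\cite{APH,Littwin}. Initial connectivity of low rank is known to favor it as well~\cite{Liu}.

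Here we show that vanishing pairwise correlations are enough, and that $N^{-1/2}$ is the scale at which they begin to matter. We first derive the wide limit of training at any fixed depth (Theorem 1). Inter-RF correlations alone leave the kernel limit intact. Together with intra-RF correlations of the same weak order, they destroy it. We then prove, for three hidden layers and single-index targets with a linear component, that the number of examples required drops from superpolynomial to linear in $d$, while the dimensionality drops from order at least $d$ to order one (Theorem 2).

\textit{Model.}---
Inputs lie on the sphere $|x|^2=d$. The network has $L$ hidden layers of width $N$, with activities $h^l=\phi(z^l)$, $\phi=\tanh$, and
\begin{equation}
z^1=\frac{g}{\sqrt d}\,w^1x+b^1,\qquad z^l=\frac{g}{\sqrt N}\,w^lh^{l-1}+b^l,\qquad f=\frac{w^{L+1}\cdot h^L}{\gamma\sqrt N}.
\end{equation}
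Here $g>0$, and the biases are fixed independent draws from $\mathcal N(0,\sigma_b)$ with variance $\sigma_b>0$. The output scale $\gamma$ never depends on $N$. Initially the entries of $w^1$ are independent $\mathcal N(0,1)$, and those of $w^{L+1}$ are independent $\mathcal N(0,\sigma_o^2)$ with $\sigma_o\ge0$.

For each hidden matrix, $2\le l\le L$, we draw independent standard Gaussian vectors $u^l,v^l\in\mathbb R^N$ and put
\begin{equation}
\bar w^l_{ij}=\sqrt q\,u^l_j+\sqrt p\,v^l_i .
\end{equation}
Given these vectors, the initial weights are independent. \emph{Continuous} weights follow $\mathcal N(\bar w^l_{ij},1-p-q)$. \emph{Binary} weights equal $\pm1$ and have mean $\bar w^l_{ij}$, clipped to $[-1,1]$. We assume throughout that $p,q\le N^{-c_0}$ for some $c_0>0$, so clipping has negligible probability. Two synapses then have correlation $q$ if they leave the same neuron, $p$ if they enter the same neuron, and zero otherwise. The covariance studied in Ref.~\cite{ZH} corresponds to $p=0$ and $q\propto N^{-1/2}$.

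Write $\av{\cdot}$ for the average over $P$ training examples $(x,y)$, and $\Delta=f-y$ for the residual. All weights evolve as real numbers, at a common rate, by the gradient flow
\begin{equation}\label{gf}
\dot w=-\gamma^2\nabla_w\,\tfrac12\av{\Delta^2}.
\end{equation}
As in Refs.~\cite{Huang,ZH}, the dimensionality of layer $l$ is $D^l=({\rm tr}\,\mathbf C^l)^2/{\rm tr}\,(\mathbf C^l)^2$, where $\mathbf C^l$ is the covariance of $h^l$ over the input distribution.

The mechanism can be seen heuristically. The $u$ term shifts every pre-activation of layer $l-1$ by the same small amount $g\sqrt q\,X$, where $X=u^{l-1}\cdot h^{l-2}/\sqrt N$ is of order one. The $v$ term of the next layer reads the mean activity of layer $l-1$ with a large gain $g\sqrt{pN}$. Layer $l$ therefore receives a signal of order $\sqrt{Npq}\,X$. Since $X$ is scaled like a network output, training changes it by an amount of order one.

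To state the exact limit, we attach auxiliary scalars to the input and write $s=(x,\eta^2,\dots,\eta^L)$. Set $\eta^1=0$, $Q^0=x\cdot x'/d$ and $\Theta^0=0$. For $l\ge1$, let $z,z'$ be the values at $s,s'$ of a centered Gaussian field with covariance $g^2Q^{l-1}(s,s')+\sigma_b+\eta^l\eta'^{\,l}$, and define
\begin{equation}\label{ker}
Q^l=\E[\phi(z)\phi(z')],\qquad \chi^l(s)=\E[\phi'(z)],\qquad \Theta^l=g^2\,\E[\phi'(z)\phi'(z')]\,(Q^{l-1}+\Theta^{l-1}).
\end{equation}
Put $K^l=\Theta^l$ for $l<L$, and $K^L=Q^L+\sigma_o^2\Theta^L$.

The limiting state consists of fields $X^1(s),\dots,X^L(s)$, where $X^l$ depends only on $x$ and $\eta^2,\dots,\eta^l$. At time zero they are independent centered Gaussian fields with covariances $Q^1,\dots,Q^{L-1},\sigma_o^2Q^L$. For each input they determine a point $s(x)$ and an output, recursively, through
\begin{equation}\label{casc}
\eta^2=0,\qquad \eta^l=\kappa g^2\chi^{l-1}(s)X^{l-2}(s)\quad(l\ge3),\qquad f=X^L(s)/\gamma .
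\end{equation}
Let $\Lambda^l(x)$ be the derivative of $\gamma f(x)$ with respect to a constant added to $X^l$. The fields evolve by
\begin{equation}\label{flow}
\partial_tX^l(s')=-\gamma\av{\Delta(x)\,\Lambda^l(x)\,K^l(s',s(x))}.
\end{equation}

\textit{Results and Discussion.}---
Our first result identifies the wide limit. All proofs are in the Supplemental Material.

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $L\ge2$, $d$, $\gamma$, a training set, and finitely many further inputs. Suppose that $Npq\to\kappa^2<\infty$. For continuous or binary initial weights, the outputs $f_t(x)$ and the overlaps $h^l_t(x)\cdot h^l_t(x')/N$ converge jointly in law, uniformly on bounded time intervals, to $X^L_t(s_t(x))/\gamma$ and $Q^l(s_t(x),s_t(x'))$. Here $X_t$ is the unique solution of Eqs.~(\ref{casc}) and (\ref{flow}).}
\medskip

If $\kappa=0$, every $\eta^l$ vanishes. The overlaps are then frozen, and Eq.~(\ref{flow}) is the neural tangent kernel dynamics of independent synapses~\cite{Jacot}. If $\kappa>0$ and $L\ge3$, the overlaps from the third layer onward remain random at infinite width, and they depend on the trainable fields. Each channel skips one layer and runs in parallel with the wide pathway.

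Equations of this type were derived by Littwin \emph{et al.}~\cite{Littwin} for a network with an explicit bottleneck followed by one wide hidden layer. The corresponding limit at initialization is a composition of Gaussian processes~\cite{APH}. In Theorem 1 there is no bottleneck in the architecture. The channels arise from correlations that tend to zero.

We next ask whether the channels are useful. Let $x$ be uniform on the sphere and let $y=y_*(e\cdot x)$, with $e$ an unknown unit vector. We assume that $y_*$ is bounded and measurable, and that its expansion in orthonormal Hermite polynomials satisfies
\begin{equation}\label{target}
y_*=\sum_{j\ge1}\hat y_jH_j,\qquad \hat y_1\ne0 .
\end{equation}
The network is not told $y_*$. The training error is $\av{\Delta^2}$, and the test error is $\E_x\Delta^2$.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $L=3$ and $\sigma_o=0$. Take continuous or binary initial weights and independent training examples from the model above.}

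\emph{(a) Fix $\kappa>0$ and let $Npq=\kappa^2$, for example $p=q=\kappa/\sqrt N$. For every $0<\varepsilon<\frac14\sum_j\hat y_j^2$ there are positive constants $\lambda,\alpha,C,k$, independent of $d$ and $N$, with the following property. If}
\[
d\ge C,\qquad N\ge d^k,\qquad P=\lceil\alpha d\rceil,\qquad \gamma^2=\lambda d,
\]
\emph{then with probability at least $1-\varepsilon$ the training error falls to $\varepsilon$ by time $C\log d$. When it first does so, the test error is at most $2\varepsilon$ and $D^3\le C$. Moreover, up to a mean-square error $\varepsilon$, the output is then a function of the single variable $\xi(x)=u^2\cdot h^1(x)/\sqrt N$.}

\emph{(b) Let $Npq\to0$. Fix an integer $k\ge1$, let $P\le d^k$, and let $\gamma$ and $T$ depend on $d$ in any way. Then}
\[
\liminf_{d\to\infty}\,\liminf_{N\to\infty}\ \E\Big[\min_{t\le T}\E_x\Delta_t^2\Big]\ \ge\ \sum_{j>k}\hat y_j^2>0 .
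\]
\emph{For large $d$ and any fixed time, $D^3$ converges in probability as $N\to\infty$ to a limit of at least $d/C$, with $C$ independent of $d$.}
\medskip

Part (a) rests on three time scales. The readout learns a function of $\xi$ at a rate of order one. The first layer turns $\xi$ toward $e\cdot x$ at the rate $\lambda$. The wide pathway learns at the rate $1/d$, and has barely moved when training stops. The overlap of $\xi$ with $e\cdot x$ starts at order $d^{-1/2}$ and grows exponentially, which accounts for the time $\log d$.

Single-index targets have been studied extensively for networks in feature-learning scalings. Several general guarantees train the layers in separate stages~\cite{Ba,DLS,BBSS}. For joint training with an unknown nonlinear link, Berthier, Montanari and Zhou~\cite{BMZ} propose a learning scenario for two-layer networks, which they prove in special cases. Letting the readout equilibrate faster than the features is an idea that we take from Refs.~\cite{BMZ,MB,BBP}. Here that separation is produced by the high input dimension, at a common learning rate, and we control it on a fixed sample of size $O(d)$. Part (b) follows from Theorem 1 by a known dimension-counting argument~\cite{Hsu}.

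\textit{Summary.}---
In the ensemble studied here, the product $Npq$ decides whether a wide network stays in the kernel regime. When the two correlations are equal, the threshold is the scale $N^{-1/2}$ that Ref.~\cite{ZH} obtained from self-consistency. At that scale, dimension reduction comes with a provable saving in examples.

Theorem 2 compares networks in the same scaling. It does not bound uncorrelated networks whose output scale grows with $N$, which can learn features by other means. We have not treated nonuniform correlation patterns or $Npq\to\infty$. Theorem 2 is restricted to three hidden layers and to $\hat y_1\ne0$, and its width exponent $k$ is not explicit.

\setcounter{equation}{0}
\renewcommand\theequation{S\arabic{equation}}
\section*{Supplemental Material}

\section{Analysis of the wide-network limit}

\subsection{The open network}

In this section $\kappa_N=\sqrt{Npq}$ is bounded, and we consider at most $N$ inputs, chosen independently of the network. We write $A\prec B$ if, for every $\epsilon>0$, the probability that $|A|>N^\epsilon B$ decays faster than any power of $N$. Such bounds survive unions of polynomially many events.

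Let $G^l=w^l(0)-\E[w^l(0)\mid u^l,v^l]$. Outside an event of negligible probability, $w^l(0)=G^l+\bar w^l$. Given $(u^l,v^l)$, the entries of $G^l$ are independent, centered and uniformly sub-Gaussian, so $\|G^l\|_{\rm op}\prec\sqrt N$. Their variances are $1-p-q$ in the continuous case. In the binary case they are
\begin{equation}\label{var}
1-q(u^l_j)^2-p(v^l_i)^2+O_\prec(N^{-1/2}),
\end{equation}
because $pq=O(1/N)$.

We first treat the signals carried by $\bar w^l$ as external parameters. Let $\theta=(\theta^1,\dots,\theta^{L+1})$ be the displacement of the weights from their initial values, and let $\zeta=(\zeta^1,\dots,\zeta^{L-1})$. The \emph{open network} has the original first layer and, for $l\ge2$,
\begin{equation}
z^l=W^lh^{l-1}+b^l+\eta^lv^l+\mu^l\mathbf 1,\qquad W^l=\frac g{\sqrt N}(G^l+\theta^l),\qquad \mu^l=g\sqrt q\,\zeta^{l-1}.
\end{equation}
With the convention $u^{L+1}=w^{L+1}(0)+\theta^{L+1}$, define
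\begin{equation}
X_N^l=\frac{u^{l+1}\cdot h^l}{\sqrt N},\qquad Y_N^l=g\sqrt{p/N}\;\mathbf 1\cdot h^{l-1}.
\end{equation}
These are functions of $(s,\zeta,\theta)$. The true network is recovered exactly by solving
\begin{equation}\label{close}
\zeta^l=X_N^l,\qquad \eta^l=Y_N^l,\qquad \gamma f=X_N^L .
\end{equation}
This system is triangular, since $X_N^l$ and $Y_N^{l+1}$ involve only $\eta^2,\dots,\eta^l$ and $\zeta^1,\dots,\zeta^{l-1}$.

Let $R\le N^{o(1)}$. We write $A\approx B$ if $A-B\prec N^{-c}$, together with its derivatives of each fixed order in $\eta$ and $\zeta$, uniformly over the inputs and over $|\eta|,|\zeta|,\|\theta\|\le R$. The exponent $c>0$ depends only on $c_0$. The symbol $\nabla$ denotes the gradient in $\theta$.

\medskip\noindent\textbf{Lemma 1.} \emph{With $\zeta^0=0$,}
\begin{align}
h^l(s)\cdot h^l(s')/N&\approx Q^l(s,s'),\label{L1a}\\
\nabla X_N^l(s)\cdot\nabla X_N^j(s')&\approx\delta_{lj}K^l(s,s'),\label{L1b}\\
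Y_N^l&\approx\kappa_Ng^2\chi^{l-1}(s)\,\zeta^{l-2},\qquad \nabla Y_N^l\approx0.\label{L1c}
\end{align}
\emph{Moreover, $X_N^l$ and its derivatives in $\eta,\zeta$ are $\prec1$, and $\partial_\zeta X_N^l\approx0$.}

\medskip\noindent\textit{Proof.} \emph{Step 1: a priori bounds.} Regard $\mu$ as a free variable with $|\mu|\le R$, and let $\partial$ be any derivative in $(\eta,\mu)$, possibly of order zero. We claim that, uniformly,
\begin{equation}\label{apriori}
\|\partial z^l\|_\infty+\|\nabla\partial z^l\|_{\rm op}\prec1 .
\end{equation}
By the chain rule, this bound for all $\partial$ implies the same bound for $h^l$. It is immediate for $l=1$. Assume it for layer $l-1$. For a direction $\theta'$,
\[
\nabla\partial z^l[\theta']=W^l\,\nabla\partial h^{l-1}[\theta']+gN^{-1/2}\theta'^{\,l}\,\partial h^{l-1},
\]
which gives the operator bound. At $\theta=0$ and fixed $(s,\mu)$, the entries of $W^l\partial h^{l-1}$ are conditionally sub-Gaussian, so $\|\partial z^l\|_\infty\prec1$. A net of polynomial size makes this uniform in $(\eta,\mu)$. Finally, the operator bound gives $\|\partial z^l(\theta)-\partial z^l(0)\|_2\prec1$. This proves Eq.~(\ref{apriori}).

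It follows that $\|\nabla\partial X_N^l\|\prec1$ and $\|\nabla\partial Y_N^l\|\prec\sqrt p$. At $\theta=0$, the vector $u^{l+1}$ is Gaussian and independent of $h^l$. Hence $\partial X_N^l\prec1$ there, and then throughout the ball. Each derivative in $\zeta$ brings a factor $g\sqrt q$. This proves the last sentence of the lemma and the second part of Eq.~(\ref{L1c}).

\emph{Step 2: stability in $\theta$.} Fix $(s,\mu)$ and $l$. For $j\le l$ let $\pi^j=\sqrt N\,\partial X_N^l/\partial h^j$, so that
\[
\pi^l=u^{l+1},\qquad \pi^{j-1}=(W^j)^{\rm T}{\rm diag}(\phi'(z^j))\,\pi^j .
\]
At $\theta=0$, $\pi^j$ is the image of $u^{l+1}$ under an independent matrix of norm $\prec1$. Thus $\|\pi^j(0)\|_\infty\prec1$. We also have $\|z^j(\theta)-z^j(0)\|_2\prec1$ and $\|W^j(\theta)-W^j(0)\|_{\rm op}\prec N^{-1/2}$. Downward induction now gives $\|\pi^j(\theta)-\pi^j(0)\|_2\prec1$.

The block of $\nabla X_N^l$ belonging to $\theta^j$ is $(g/N)\,{\rm diag}(\phi'(z^j))\pi^j(h^{j-1})^{\rm T}$. For $j=1$, $h^0$ stands for $x\sqrt{N/d}$. The field $X_N^L$ has the additional block $h^L/\sqrt N$. Therefore
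\[
\|\nabla X_N^l(\theta)-\nabla X_N^l(0)\|\prec N^{-1/2}.
\]
By Step 1, the overlaps and $Y_N^l$ change by $\prec N^{-1/2}$ and $\prec\sqrt p$, respectively. So it suffices to take $\theta=0$. In Eqs.~(\ref{L1a}) and (\ref{L1b}) we may also take $\mu=0$, at a cost $\prec\sqrt q$.

\emph{Step 3: the kernels.} Condition on $u^l$ and on the layers below $l$. The rows $(G^l_{i\cdot},v^l_i,b^l_i)$ are then independent. Hence a layer average of terms that are $\prec1$, each depending on one row, lies within $O_\prec(N^{-1/2})$ of its conditional mean.

In the binary case we compute this mean by Lindeberg's replacement. We replace the $G^l_{ij}$ one at a time by Gaussians of variance $1-q(u_j^l)^2-p(v_i^l)^2$. By Eqs.~(\ref{var}) and (\ref{apriori}), the total error is $\prec N^{-1/2}$. In both cases the variances equal $1+O_\prec(N^{-c_0})$. The Gaussian expectations in Eq.~(\ref{ker}) are Lipschitz in the covariance. Induction on $l$ thus proves Eq.~(\ref{L1a}) at fixed $s,s'$. It also shows that the layer averages of $\phi'(z_i)$ and $\phi'(z_i)\phi'(z_i')$ converge to their Gaussian values at a polynomial rate.

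Let $\mathbf J^l=\nabla h^l$ and $\mathbf M^l=\mathbf J^l(s)\mathbf J^l(s')^{\rm T}$. Then $\|\mathbf M^l\|_{\rm op}\prec1$, and
\[
\mathbf M^{l}_{ii}=\phi'(z_i^l)\phi'(z_i'^{\,l})\Big[g^2\,\frac{h^{l-1}\cdot h'^{\,l-1}}N+W^l_{i\cdot}\mathbf M^{l-1}(W^l_{i\cdot})^{\rm T}\Big],\qquad \mathbf M^0=0.
\]
We use the Hanson--Wright inequality~\cite{RV}: a quadratic form in independent, centered, uniformly sub-Gaussian variables differs from its mean by $O_\prec$ of the Frobenius norm of its matrix. The last term in the bracket is therefore $g^2{\rm tr}\,\mathbf M^{l-1}/N+O_\prec(N^{-c})$. By induction, ${\rm tr}\,\mathbf M^l/N=\Theta^l+O_\prec(N^{-c})$.

The same inequality, applied to $(u^{l+1})^{\rm T}\mathbf M^lu^{l+1}/N$, gives Eq.~(\ref{L1b}) for $j=l$. For $l=L$, the readout block contributes $Q^L$. For $j<l$, the product $(u^{l+1})^{\rm T}\mathbf J^l(\mathbf J^j)^{\rm T}u^{j+1}/N$ is conditionally a centered Gaussian with standard deviation $\prec N^{-1/2}$.

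\emph{Step 4: the channel.} Let $\bar h$ be the mean activity of layer $l-1$, so that $Y_N^l=g\sqrt{pN}\,\bar h$. By Eq.~(\ref{apriori}),
\[
\bar h=\bar h|_{\mu=0}+\sum_{2\le j\le l-1}\mu^j\,\partial_{\mu^j}\bar h|_{\mu=0}+O_\prec(q).
\]
After the Gaussian replacement, the law of a row $(G_{i\cdot},v_i,b_i)$ of layer $l-1$ is invariant under a change of sign. At $\mu=0$, both $h_i^{l-1}$ and $\partial_{\mu^j}h_i^{l-1}$ with $j<l-1$ are odd under this change. Their layer averages are thus $\prec N^{-1/2}$. The remaining derivative, with $j=l-1$, is the layer average of $\phi'$, which equals $\chi^{l-1}+O_\prec(N^{-c})$. Multiplying by $g\sqrt{pN}$ and using $\sqrt{pN}\,q=\kappa_N\sqrt q$ proves Eq.~(\ref{L1c}) at a fixed point.

\emph{Step 5: uniformity.} Every derivative in $(\eta,\zeta)$ of every quantity in the lemma is $\prec\sqrt N$. A polynomial net therefore makes the estimates uniform. On unit boxes we have the interpolation inequality $\|A\|_{C^k}\le C\|A\|_\infty^{1-k/n}\|A\|_{C^n}^{k/n}$. Taking $n$ large extends the estimates to derivatives. \hfill$\square$

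\subsection{Closing the network}

\noindent\textbf{Lemma 2.} \emph{Let $\gamma^{\pm1},T,P\le N^{o(1)}$, and let the labels be bounded. With probability tending to one, the following holds for $t\le T$. The fields $X_t^l(s)=X_N^l(s,0,\theta_t)$ satisfy Eq.~(\ref{flow}), with $\kappa_N$ in place of $\kappa$, up to errors that are at most $N^{-c}$ together with any fixed number of derivatives. The true outputs and overlaps are within $N^{-c}$ of $X_t^L(s_t(x))/\gamma$ and $Q^l(s_t(x),s_t(x'))$.}

\medskip\noindent\textit{Proof.} The energy identity for Eq.~(\ref{gf}) gives
\begin{equation}\label{energy}
\|\theta_t\|^2\le t\int_0^t\|\dot\theta\|^2\le\tfrac12\gamma^2t\av{\Delta_0^2}.
\end{equation}
Solve Eq.~(\ref{close}) layer by layer. By Lemma 1, each new variable is $\prec1$ once the earlier ones are at most $N^{o(1)}$. Thus the initial loss is $\prec1$, and the trajectory stays in a region covered by Lemma 1. The statements about outputs and overlaps follow.

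Differentiating Eq.~(\ref{close}) in $\theta$ gives
\[
\nabla(\gamma f)=\sum_l\Lambda_N^l\nabla X_N^l+\sum_l\tilde\Lambda_N^l\nabla Y_N^l .
\]
The coefficients are fixed polynomials in the first derivatives of $X_N$ and $Y_N$ with respect to $(\eta,\zeta)$. They are therefore $\prec1$, and Lemma 1 gives $\Lambda_N^l=\Lambda^l+O_\prec(N^{-c})$. Now use
\[
\partial_tX_t^l=-\gamma\,\nabla X_N^l\cdot\av{\Delta\,\nabla(\gamma f)}
\]
together with Eqs.~(\ref{L1b}) and (\ref{L1c}). \hfill$\square$

\subsection{Proof of Theorem 1}

Given the layers up to $l$, the initial field $X_0^l$ is centered Gaussian with covariance $h^l\cdot h'^{\,l}/N$, multiplied by $\sigma_o^2$ if $l=L$. By Eq.~(\ref{L1a}), this covariance converges with all derivatives to a deterministic limit. Sobolev embedding gives tightness in every $C^k$ on boxes. Conditioning successively from the top layer downward shows that the limiting fields are independent. By Skorokhod's representation we may assume that this convergence, and the estimates of Lemmas 1 and 2, hold almost surely.

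The initial loss then converges, so $\theta_t$ is bounded on $[0,T]$. By Eq.~(\ref{L1b}), each $\|\nabla\partial X_N^l\|$ is bounded on boxes. Together with the energy identity, this shows that the fields are bounded and equicontinuous in time in every $C^k$. By the Arzel\`a--Ascoli theorem they have subsequential limits, and by Lemma 2 each limit solves Eq.~(\ref{flow}).

For any solution, $X_t^l-X_0^l$ belongs to the reproducing kernel Hilbert space of $K^l$. On the product of these spaces, Eq.~(\ref{flow}) is the gradient flow of $\frac12\gamma^2\av{\Delta^2}$. The kernels and initial fields are smooth, so this gradient is Lipschitz on bounded sets. Hence the solution is unique, and the whole sequence converges. \hfill$\square$

\section{Analysis of learning in the large-$d$ limit}

We now prove Theorem 2(a). We work along sequences with $d\to\infty$ and $\log N/\log d\to\infty$. The errors in Lemma 2 are then smaller than any power of $d$. We call such errors \emph{negligible} and omit them from the equations. Besides the training sample we draw an independent test sample of the same size. The norm $\|\cdot\|_P$ is the root mean square over either sample.

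\subsection{Expansion of the kernels}

For $L=3$, Eq.~(\ref{casc}) reads $\eta^2=0$ and $\eta^3=\beta\xi$. Here $\xi=X^1$, and $\beta=\kappa g^2\chi^2>0$ is constant on the sphere. Write $F(x,\xi)=X^3(x,0,\beta\xi)/\gamma$. Since $\sigma_o=0$ and $\gamma^2=\lambda d$, we have $F_0=0$ and
\begin{equation}\label{red}
\partial_tF=-\av{\Delta\,Q^3(\cdot\,;x,\xi(x))},\qquad
\partial_t\xi=-\lambda\av{U\,d\,\Theta^1(\cdot,x)},\qquad U=\Delta\,\partial_\xi F(x,\xi(x)).
\end{equation}

We use Mehler's formula. If $Z,Z'$ are centered Gaussians with a common variance and covariance $\Gamma$, and $\bar\phi(b)=\E\phi(b+Z)$, then
\[
\E[\phi(b+Z)\phi(b'+Z')]=\sum_{j\ge0}\frac{\Gamma^j}{j!}\,\bar\phi^{(j)}(b)\bar\phi^{(j)}(b').
\]
Put $\tau=x\cdot x'/d$. The formula gives $Q^1=\sum_jA_j\tau^j$. Every $A_j$ is positive, because $\sigma_b>0$ and $\bar\phi$ is not a polynomial. Gaussian integration by parts gives $\Theta^1=\tau\,\partial_\tau Q^1$. Therefore
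\begin{equation}\label{theta1}
d\,\Theta^1=A_1\,x\cdot x'+2A_2+\Theta^\perp,\qquad \Theta^\perp=2A_2(d\tau^2-1)+d\sum_{j\ge3}jA_j\tau^j .
\end{equation}

On the $2P$ inputs, $\xi_0$ is conditionally Gaussian with covariance $Q^1$ up to a negligible error. By continuity of the matrix square root, we may couple it, up to a negligible error, with
\[
\xi_0=m_0+\omega_0\cdot x+\nu(x).
\]
Here $m_0\sim\mathcal N(0,A_0)$, $\omega_0\sim\mathcal N(0,A_1{\rm Id}/d)$, and $\nu$ is a Gaussian field with covariance $Q_\nu=\sum_{j\ge2}A_j\tau^j$. They are independent of each other and of the inputs. Let $\sigma^2=\sum_{j\ge2}A_j$.

The kernel $Q^2$ is also a power series in $\tau$ with nonnegative coefficients. We apply Mehler's formula to the third layer, with $\Gamma=g^2[Q^2(\tau)-Q^2(0)]$. Separating the term $j=0$ gives
\begin{equation}\label{q3}
Q^3=\mk(\xi,\xi')+\tau\,\big\langle\Phi(x,\xi),\Phi(x',\xi')\big\rangle,\qquad \mk=\E[\bar\phi(b+\beta v\xi)\,\bar\phi(b+\beta v\xi')].
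\end{equation}
Here $b\sim\mathcal N(0,\sigma_b+g^2Q^2(0))$ and $v\sim\mathcal N(0,1)$ are independent, and $\Phi$ takes values in a Hilbert space. Setting $x=x'$ shows that $|\Phi|\le1$ and $|\partial_\xi\Phi|\le\beta$. Let $\mH$ be the reproducing kernel Hilbert space of $\mk$, with norm $\|\cdot\|$. Its elements satisfy $\|\psi^{(j)}\|_\infty\le C_j\|\psi\|$.

Integrating Eq.~(\ref{red}) term by term gives
\[
F=\psi(\xi)+F^\perp,\qquad F^\perp=\langle Bx,\Phi\rangle/\sqrt d,\qquad \xi=m+\omega\cdot x+\nu+\xi^\perp .
\]
The quantities $\psi$, $B$ and $\xi^\perp$ start from zero, and
\begin{align}
\dot\psi&=-\av{\Delta\,\mk(\cdot,\xi)},& \dot B&=-\av{\Delta\,\Phi\otimes x}/\sqrt d,\label{dyn1}\\
\dot\omega&=-\lambda A_1\av{Ux},& \dot m&=-2\lambda A_2\av U,&\dot\xi^\perp&=-\lambda\av{U\,\Theta^\perp(\cdot,x)}.\label{dyn2}
\end{align}

\subsection{Reduction to a Gaussian model}

Let $\vartheta=(\omega,m)$ and $\mathsf A={\rm diag}(A_1{\rm Id},2A_2)$. For independent $x\sim\mathcal N(0,{\rm Id})$ and $Z\sim\mathcal N(0,1)$, define
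\[
\mR(\psi,\vartheta)=\tfrac12\E\big[\psi(m+\omega\cdot x+\sigma Z)-y_*(e\cdot x)\big]^2 .
\]
The initial signal is only of order $d^{-1/2}$. We therefore need to compare the dynamics with the gradient flow of $\mR$ in relative, rather than absolute, terms.

\medskip\noindent\textbf{Lemma 3.} \emph{Fix $\lambda\le1$, $M$ and $\delta>0$, and put $\Xi(t)=d^{-1/2}+\|\psi_t\|+\int_0^t\|\psi\|$. If $\alpha$ is large enough, the following holds with probability at least $1-\delta-o(1)$, for as long as $t\le\log^2d$ and $\|\psi\|,|\vartheta|\le M$:}
\begin{equation}\label{pert}
\dot\psi=-\nabla_\psi\mR+r_1,\qquad \dot\vartheta=-\lambda\mathsf A\nabla_\vartheta\mR+r_2,\qquad \|r_1\|+|r_2|\le\delta\,\Xi .
\end{equation}
\emph{On both samples, the mean squared error is within $\delta(1+\Xi)$ of $2\mR$, and $\|F^\perp\|_P=o(1)$. Also $\|B\|_{\rm HS}=o(1)$.}

\medskip\noindent\textit{Proof.} Constants may depend on $M$, but not on $\alpha$. We use two standard facts about the sphere. With probability tending to one, the empirical second-moment matrix of each sample has bounded operator norm. Also, any fixed number of coordinates of $x$ are within $C/d$ of standard Gaussians in total variation~\cite{DF}.

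\emph{Step 1: the wide pathway.} The training loss decreases, so $\|\Delta\|_P\le C$ on the training sample. Equation~(\ref{dyn1}) gives $\|B\|_{\rm HS}\le Ct/\sqrt d$. Consequently $|F^\perp|\le1$ for large $d$, and
\[
\|F^\perp\|_P+\|\partial_\xi F^\perp\|_P\le Ct/d .
\]
Thus $\Delta$ is bounded pointwise and $\|U\|_P\le C(\|\psi\|+t/d)$. Since $t^2/d=o(d^{-1/2})$, we get $|\vartheta-\vartheta_0|\le C\Xi$.

\emph{Step 2: the field $\xi^\perp$.} We claim that the $2P\times2P$ matrix of $\Theta^\perp$, divided by $P$, has operator norm at most $C/\alpha+o(1)$. Its diagonal contributes $Cd/P$. Off the diagonal, the terms with $j\ge3$ in Eq.~(\ref{theta1}) have mean square $O(1/d)$, so the Frobenius norm controls them.

It remains to treat $d\tau^2-1=d^{-1}\langle xx^{\rm T}-{\rm Id},\,x'x'^{\rm T}-{\rm Id}\rangle$. On the sphere, ${\rm Var}(x^{\rm T}Sx)\le2\|S\|_F^2$. The integral operator $\mathcal T$ with this kernel therefore satisfies
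\begin{equation}\label{T}
\|\mathcal T\|_{\rm op}\le2/d,\qquad \|\mathcal T\|_{\rm HS}\le C .
\end{equation}
Consider the expected trace of the fourth power of the corresponding off-diagonal matrix. Terms with distinct indices contribute at most $(2P)^4{\rm tr}\,\mathcal T^4\le CP^4/d^2$. The other terms contribute $O(P^3)$. This proves the claim, and Eq.~(\ref{dyn2}) gives $\|\xi^\perp\|_P\le(C/\alpha+o(1))\,\Xi$.

\emph{Step 3: a uniform law of large numbers.} Fix $\delta_1>0$. We claim that, for large $\alpha$ and with probability tending to one, the sample averages of
\begin{equation}\label{class}
y^j\,\varphi(\omega\cdot x+\nu(x))\,(\upsilon_0+\upsilon\cdot x)
\end{equation}
are all within $\delta_1$ of their values in the Gaussian model. Here $j\in\{0,1,2\}$, $|\varphi|,|\varphi'|\le1$, $|\omega|\le M$, and $|\upsilon_0|,|\upsilon|\le1$.

Write the vector of values of $\nu$ as $\mathbf Q_\nu^{1/2}\mathbf Z$, with $\mathbf Z$ standard Gaussian and independent of the inputs. We have
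\[
\E\|\mathbf Q_\nu^{1/2}-\sigma\,{\rm Id}\|_F^2\le\sigma^{-2}\,\E\|\mathbf Q_\nu-\sigma^2{\rm Id}\|_F^2\le CP^2/d^2 .
\]
So replacing $\nu$ by $\sigma\mathbf Z$ changes all the averages by $o(1)$. The summands are now independent and uniformly sub-Gaussian. Each average deviates from its mean by $\delta_1/4$ with probability at most $2e^{-cP\delta_1^2}$.

The functions $\varphi$ form a totally bounded set in the norm $\sup_\xi|\varphi(\xi)|/(1+|\xi|)$. The averages are Lipschitz in this norm and in $(\omega,\upsilon_0,\upsilon)$, by the second-moment bound. A net with $e^{C(\delta_1)d}$ points therefore suffices, and a union bound applies for large $\alpha$. Finally, each mean involves at most three coordinates of $x$, so it is within $o(1)$ of its Gaussian value. This proves the claim.

\emph{Step 4: the initial drive.} Let $H=\av{y\,\mk(\cdot,\xi_0)}\in\mH$, and let $H_G$ be its value in the Gaussian model. Condition on $\vartheta_0$. We may assume $\omega_0\cdot e=o(1)$. The total variation bound gives $\|\E H-H_G\|\le C/d$.

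Let $\Psi(x)=\partial_m\E_Z\,\mk(\cdot,m+\omega_0\cdot x+\sigma Z)|_{m=m_0}$. Expand to first order in the covariance $Q_\nu=A_2\tau^2+O(|\tau|^3)$. The covariance of two distinct summands of $H$ is then
\[
A_2\,\E\big[\tau^2\,\langle y\Psi(x),y'\Psi(x')\rangle\big]+O(d^{-3/2})
=\frac{A_2}d\,\|\E[y\Psi]\|^2+O(d^{-3/2}),
\]
where we used Eq.~(\ref{T}). Since $y_*$ is centered and $\omega_0\cdot e=o(1)$, we have $\E[y\Psi]\to0$. Hence $\E\|H-H_G\|^2\le C/P+o(1/d)$. For large $\alpha$, it follows that $\|H-H_G\|\le\delta_1d^{-1/2}$ with probability at least $1-\delta$.

\emph{Step 5: conclusion.} In the equations for $\psi$ and $\vartheta$, drop $F^\perp$ and replace $\xi$ by $\hat\xi=m+\omega\cdot x+\nu$. By Steps 1 and 2 this costs $(C/\alpha+o(1))\,\Xi$. The equation for $\vartheta$ now consists of averages of the form (\ref{class}) multiplied by $C\|\psi\|$. Step 3 therefore gives an error $C\delta_1\|\psi\|$.

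Test the equation for $\psi$ against a unit vector $\varphi\in\mH$. The term $\av{\psi(\hat\xi)\varphi(\hat\xi)}$ has error $C\delta_1\|\psi\|$. In the other term, write
\[
y\varphi(\hat\xi)=y\varphi(\xi_0)+\int_0^1y\,\varphi'\big(\xi_0+a(\hat\xi-\xi_0)\big)\,(\hat\xi-\xi_0)\,da .
\]
The difference $\hat\xi-\xi_0$ is affine in $x$. Steps 3 and 4 bound the error by $\delta_1d^{-1/2}+C\delta_1|\vartheta-\vartheta_0|$. Choosing $\delta_1$ small and then $\alpha$ large proves Eq.~(\ref{pert}). The statement about squared errors follows from Steps 1--3. \hfill$\square$

\subsection{The optimal readout}

In this subsection and the next, $\xi=m+\omega\cdot x+\sigma Z$ inside expectations refers to the Gaussian model. Write $a=\omega\cdot e$, $\omega_\perp=\omega-ae$, $S=|\omega|^2+\sigma^2$, and $\rho=a/\sqrt S$. The best possible readout is
\[
\psi_\vartheta(\xi)=\E[y\mid\xi]=\E_{Z'}\,y_*\Big(\rho\,\frac{\xi-m}{\sqrt S}+\sqrt{1-\rho^2}\,Z'\Big),\qquad Z'\sim\mathcal N(0,1).
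\]
The risk splits as
\begin{equation}
\mR=V+\mE,\qquad V=\tfrac12\sum_{j\ge1}\hat y_j^2(1-\rho^{2j}),\qquad \mE=\tfrac12\E(\psi-\psi_\vartheta)^2 .
\end{equation}

Choose $M_0$ so that, with probability at least $1-\varepsilon/4$ for large $d$,
\begin{equation}\label{init}
|\vartheta_0|\le M_0,\qquad d^{-1/2}/M_0\le|a_0|\le1 .
\end{equation}
Choose $a_*\ge4$ so that $V\le\varepsilon/8$ whenever $|a|\ge a_*/2$ and $|\omega_\perp|\le M_0+1$. Let
\[
\Omega=\{|a|\le a_*,\ |\omega_\perp|\le M_0+1,\ |m|\le M_0+1\}.
\]
From now on, constants may depend on $\Omega$ but not on $\lambda$ or $d$. We put $\ell=\log(1/\lambda)$ and take $\lambda$ small.

On $\Omega$, $|\rho|$ is bounded away from one. Since $\hat y_1\ne0$, there is a constant $0<c_1\le1/2$ such that
\begin{equation}\label{V}
-A_1a\,\partial_aV\ge c_1a^2,\qquad |\nabla V|\le C|a|,\qquad V\ge\tfrac12\sum_j\hat y_j^2-Ca^2 .
\end{equation}
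Also $\partial_mV=0$, and $\nabla_{\omega_\perp}V$ is a nonnegative multiple of $\omega_\perp$. The function $\psi_\vartheta$ is a Gaussian smoothing of a bounded function and has mean zero. Hence
\begin{equation}\label{psiv}
|\psi_\vartheta'|+|\psi_\vartheta''|\le C|a|,\qquad |\psi_\vartheta|\le C|a|(1+|\xi|),\qquad |\nabla_\vartheta\psi_\vartheta|\le C(1+|\xi|).
\end{equation}

\medskip\noindent\textbf{Lemma 4.} \emph{For small $\lambda$ and every $\vartheta\in\Omega$, there is $\psi^\circ\in\mH$ with $\|\psi^\circ\|\le\lambda^{-1/4}|a|$ and $\E(\psi^\circ-\psi_\vartheta)^2\le C\ell^{-8/5}a^2$.}

\medskip\noindent\textit{Proof.} Multiply $\psi_\vartheta$ by a smooth cutoff that equals one for $|\xi|\le\ell^{1/20}$ and vanishes for $|\xi|\ge2\ell^{1/20}$. Call the product $\varphi$. By Eq.~(\ref{psiv}), $|\varphi'|+|\varphi''|\le C|a|$ and $\E(\varphi-\psi_\vartheta)^2\le Ca^2e^{-c\ell^{1/10}}$. With $\bar\phi$ as in Eq.~(\ref{q3}), define
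\[
\psi^\circ(\xi)=\frac12\int_{\ell^{2/5}}^{\ell^{2/5}+1}dv\int\varphi'(\xi')\,\bar\phi\big(v(\xi-\xi')\big)\,d\xi' .
\]
After integration by parts, $\psi^\circ$ is an average of convolutions of $\varphi$ with $\frac v2\bar\phi'(v\,\cdot)$. These are even probability densities with variance $O(\ell^{-4/5})$. Thus $|\psi^\circ-\varphi|\le C|a|\ell^{-4/5}$.

The function $\psi^\circ$ is also a mixture of the features in Eq.~(\ref{q3}). The mixing density is bounded by $C|a|$ and supported in $|b|+|v|\le C\ell^{9/20}$. The norm in $\mH$ is at most the $L^2$ norm of this density relative to the Gaussian law of $(b,v)$. Hence $\|\psi^\circ\|\le C|a|e^{C\ell^{9/10}}\le\lambda^{-1/4}|a|$. \hfill$\square$

\subsection{Proof of Theorem 2(a)}

Assume Eq.~(\ref{init}) and set $I(t)=a_0^2+\lambda\int_0^ta^2$. Consider the conditions
\begin{equation}\label{boot}
\vartheta\in\Omega,\qquad c_1I\le a^2\le\ell I,\qquad \lambda\|\psi\|^2\le I .
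\end{equation}
They hold strictly at $t=0$. Let $t_*$ be the first time that one of them ceases to be strict. We shall show that $|a(t_*)|=a_*$. The estimates below are for $t\le t_*$.

\emph{Step 1: growth and perturbations.} By Eq.~(\ref{boot}), $\dot I\ge c_1\lambda I$ and $I\le C$. With Eq.~(\ref{init}), this gives
\[
t_*\le C\lambda^{-1}\log d,\qquad \int_0^t\sqrt I\le C\lambda^{-1}\sqrt{I(t)},\qquad \Xi\le C\lambda^{-3/2}|a| .
\]
Apply Lemma 3 with $M=C\lambda^{-1/2}$ and $\delta=\lambda^5$. This fixes $\alpha$ and gives $\|r_1\|+|r_2|\le\lambda^3|a|$.

\emph{Step 2: the readout follows its optimum.} Equation~(\ref{pert}) and Young's inequality give
\[
\dot\mR\le-\tfrac12\|\nabla_\psi\mR\|^2+C\lambda^5a^2 .
\]
Initially $\mR=\frac12\sum_j\hat y_j^2$, and always $\mR\ge V$. So Eq.~(\ref{V}) yields
\[
\int_0^t\|\nabla_\psi\mR\|^2\le C(a^2+I)\le C\ell I .
\]
The risk is convex in $\psi$. Comparing with the function $\psi^\circ$ of Lemma 4, we obtain
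\begin{align*}
\mE&\le C\ell^{-8/5}a^2+\langle\nabla_\psi\mR,\psi-\psi^\circ\rangle\\
&\le C\ell^{-8/5}a^2-\tfrac12\tfrac d{dt}\|\psi\|^2+\lambda^3|a|\,\|\psi\|+\lambda^{-1/4}|a|\,\|\nabla_\psi\mR\| .
\end{align*}
Multiply by $\lambda$ and integrate. The third term contributes at most $C\lambda^{5/2}I$. By the Cauchy--Schwarz inequality, the last contributes at most $C\lambda^{1/4}\ell^{1/2}I$. Therefore
\begin{equation}\label{key}
\lambda\int_0^t\mE+\frac\lambda2\|\psi_t\|^2\le C\ell^{-8/5}I(t).
\end{equation}

\emph{Step 3: the channel follows the gradient of $V$.} Write $\mE$ as an integral against the density of $\xi\sim\mathcal N(m,S)$ and differentiate in $\vartheta$. By Eq.~(\ref{psiv}),
\[
|\nabla_\vartheta\mE|\le C\sqrt\mE+C\,\E\big[(\psi-\psi_\vartheta)^2(1+\xi^2)\big].
\]
Split the expectation at $\xi^2=C'\ell$, with $C'$ large. On the tail, use $|\psi-\psi_\vartheta|\le C|a|(\lambda^{-1/2}+|\xi|)$. This gives
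\[
|\nabla_\vartheta\mE|\le C\sqrt\mE+C\ell\,\mE+\lambda a^2 .
\]
Now divide $[0,t]$ into intervals of length $1/\lambda$, counting backward from $t$. On each interval apply the Cauchy--Schwarz inequality and Eq.~(\ref{key}). The exponential growth of $I$ gives
\[
\lambda\int_0^t\sqrt\mE\le C\ell^{-4/5}\sum_{n\ge0}e^{-c_1n/2}\sqrt{I(t)}\le C\ell^{-4/5}\sqrt{I(t)} .
\]
Using Eq.~(\ref{key}) once more, together with $I\le C$, we arrive at
\begin{equation}\label{slow}
\dot\vartheta=-\lambda\mathsf A\nabla V+r_3,\qquad \int_0^t|r_3|\le C\ell^{-3/5}\sqrt{I(t)} .
\end{equation}

\emph{Step 4: the exit.} By Eqs.~(\ref{boot}) and (\ref{slow}), $\int_0^t|a||r_3|\le C\ell^{-1/10}I$. Integrating $d(a^2)/dt$ and using Eq.~(\ref{V}) gives
\[
(2c_1-C\ell^{-1/10})\,I\le a^2\le CI .
\]
The gradient of $V$ leaves $m$ unchanged and cannot increase $|\omega_\perp|$. Hence both $|m|$ and $|\omega_\perp|$ stay below $M_0+C\ell^{-3/5}$. By Eq.~(\ref{key}), $\lambda\|\psi\|^2\le C\ell^{-8/5}I$. For small $\lambda$, every condition in Eq.~(\ref{boot}) other than $|a|\le a_*$ is thus strict at $t_*$. So $|a(t_*)|=a_*$.

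By Eq.~(\ref{slow}), $|a|\ge a_*/2$ on an interval of length $c/\lambda$ ending at $t_*$. This interval lies in $[0,t_*]$ because $|a_0|\le1$. By Eq.~(\ref{key}), it contains a time at which $\mE\le C\ell^{-8/5}$. At that time $2\mR\le\varepsilon/4+C\ell^{-8/5}$. For small $\lambda$, Lemma 3 shows that the training error is then below $\varepsilon$.

\emph{Step 5: test error and dimensionality.} Let $\hat t\le t_*$ be the first time that the training error is at most $\varepsilon$. By Lemma 3, the error on the test sample at $\hat t$ is at most $\varepsilon+C\lambda^3$, and $\|f-\psi(\xi)\|_P=o(1)$.

The time $\hat t$ and the functions $f$, $\psi$, $\xi$ do not depend on the test sample. For $t\le\log^2d$, Eqs.~(\ref{energy}) and (\ref{dyn1}) bound $|f|$ and $|\psi|$ everywhere by a power of $\log d$. Hoeffding's inequality therefore transfers both estimates to the input distribution, with an error $o(1)$. In particular, the test error is at most $2\varepsilon$.

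Both $\|w^4\|^2/\gamma^2$ and $\|\psi\|^2+\|B\|_{\rm HS}^2$ start from zero and have time derivative $-2\av{\Delta f}$, up to a negligible error. So $\|w^4\|^2/\gamma^2\le M^2+o(1)$. The test error bound and $\varepsilon<\frac14\sum_j\hat y_j^2$ imply ${\rm Var}\,f\ge c$. Since
\[
{\rm Var}\,f\le\frac{\|w^4\|^2}{\gamma^2}\,\|\mathbf C^3/N\|_{\rm op},\qquad {\rm tr}\,\mathbf C^3/N\le1,
\]
we obtain $D^3\le CM^4$.

\emph{Step 6: polynomial width.} The constants $\lambda$, $\alpha$ and $M$ are now fixed. Along every sequence with $d\to\infty$ and $\log N/\log d\to\infty$, the failure probability is at most $\varepsilon/4+\lambda^5+o(1)<\varepsilon$. Suppose that for every $k$ there were some $d\ge k$ and $N\ge d^k$ with failure probability above $\varepsilon$. These would form such a sequence, which is a contradiction. Hence some $k$ works for all $d\ge k$. \hfill$\square$

\section{Proof of Theorem 2(b)}

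Fix $d$ and the training set. With $\kappa=0$ and $\sigma_o=0$, the limit in Theorem 1 is deterministic. Its output lies in the span of the $P$ functions $Q^3(x_n,\cdot)$, where $x_n$ are the training inputs. By Eq.~(\ref{energy}), the finite-width outputs are uniformly bounded for $t\le T$. Bounded convergence shows that the test error converges in probability, uniformly on $[0,T]$.

Let $\Pi$ be the projection onto spherical harmonics of degree greater than $k$. Let $\Pi'$ be the projection onto the image of the span under $\Pi$. It has rank at most $P$ and does not depend on $e$. Every $f$ in the span satisfies
\[
\|f-y\|^2\ge\|\Pi y\|^2-\|\Pi'y\|^2 .
\]
By rotation invariance we may take $e$ uniformly random. The operator $\E_e[\Pi y\otimes\Pi y]$ commutes with rotations, so it is a scalar on each space of harmonics. Its trace is bounded, and each space of degree greater than $k$ has dimension at least $cd^{k+1}$. Hence
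\[
\E\|\Pi'y\|^2\le CP/d^{k+1}\to0 .
\]
The normalized Gegenbauer polynomials converge to the Hermite polynomials, so $\|\Pi y\|^2\to\sum_{j>k}\hat y_j^2$. This sum is positive, because a bounded nonconstant function is not a polynomial. Fatou's lemma gives the stated bound.

Finally, $\mathbf C^3/N$ has the same nonzero eigenvalues as the centered integral operator with kernel $h^3(x)\cdot h^3(x')/N$. By Theorem 1 and bounded convergence, its trace and Hilbert--Schmidt norm converge to those of the centered operator with kernel $Q^3(\tau)$. As $d\to\infty$, the latter trace tends to $Q^3(1)-Q^3(0)>0$. Equation~(\ref{q3}) with $\beta=0$, together with Bessel's inequality, bounds its operator norm by $1/d$. The dimensionality is at least the trace divided by the operator norm, and is therefore at least $d/C$. \hfill$\square$

\end{document}
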